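# Protective Perturbations Need Color to Survive the Crop: The Exact Value of Crop- and Scale-Robust Image Immunization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A protective perturbation is fixed before a photo is shared, while a forger chooses afterwards which part to edit and at what size. Guo et al. recently showed, in a spectral model with an energy budget, that an unknown resize over a range of ratio $S$ reduces the squared latent deviation to order $1/\ln S$. We solve the problem in which the crop is also unknown and the budget holds at every pixel. The answer is no longer determined by energy. With one color channel the value falls to order $1/\ln^2S$, whereas with two or more it remains of order $1/\ln S$. This holds on every photo, for every Lipschitz encoder from whose latent a thumbnail can be stably decoded. For linear convolutional encoders that ignore uniform tints, we determine the exact asymptotic constant. It is the longest time for which a martingale, run at a speed set by the encoder, can be kept inside the color budget with certainty. For two channels this is the area of the budget divided by the area of the encoder's unit color ball. For a channelwise RGB encoder it is proportional to the lifetime of the $\ell_\infty$ cube under minimum curvature flow.

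**Index Terms.** Image immunization, adversarial perturbation, crop robustness, scale robustness, martingales, curvature flow.

## I. Introduction

While image immunization [2], [3] perturbs a whole photo once, a forger is free to cut out a face, a person, or a scene and to resample it before editing. A protection is only as strong as its weakest such view.

In this paper, we ask how strong the weakest view can be made when every pixel may change by only a small amount.

Existing answers are of two kinds. The first optimizes a perturbation through sampled transformations [4], [5] and measures the outcome. The second is the spectral analysis of Guo et al. [1]. They treat an unknown resize of the whole frame and show that the best worst-case squared deviation has order $1/\ln S$, where $S$ is the ratio of the largest scale to the smallest. Their analysis replaces the $\ell_\infty$ budget by its mean energy, which can be divided freely among scales.

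Cropping removes this freedom. Suppose that an image is halved $K$ times, and that a block of mean color $z$ always splits into halves of mean colors $z\pm v$ with $|v|=\eta$. In gray, an editor who always zooms into the brighter half gains $K\eta$, so a budget $\epsilon$ permits only $\eta\approx\epsilon/K$. In color, the owner can take $v$ perpendicular to $z$. Then $|z|^2$ grows by only $\eta^2$ per step, which permits $\eta=\epsilon/\sqrt K$. The shape of the budget therefore matters.

An optimal protection has to meet three requirements:

1. It must respect the budget along every zoom path, including the exceptional ones.
2. It must extract the full sensitivity of the encoder from each color increment.
3. It must be present in every crop and at every scale, wherever the sampling grid falls.

To this end, we introduce *martingale tiling*, which writes a martingale confined to the budget into the image, from coarse scales to fine. Our contributions are as follows.

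- We prove a non-asymptotic separation between gray and color protection that extends to nonlinear encoders (Theorem 1 and Corollary 1).
- For linear convolutional encoders, we show that the best worst-case squared deviation is $(T+o(1))/\ln S$, where $T$ is a martingale confinement time (Theorems 2 and 3). Here $S\to\infty$ first, and then the crop side and the smallest scale grow. Anisotropy, color mixing, strides, and the standard resampling filters are all allowed.
- We show that the editor need not know the perturbation, since a random crop witnesses the upper bound with probability bounded away from zero (Theorem 2).
- We compute $T$ in closed form for two channels and show that, for channelwise encoders, the energy bound is never attained in gray, two-channel, or RGB images (Theorem 4).

## II. Related Work

*Robustness of protections.* The closest result is [1, Theorem 5], which gives the order $1/\ln S$ without cropping, for one channel, an isotropic encoder, and an ideal low-pass filter. Oh et al. [5] optimize through the crop and resize of a known face box. Cropping and grayscale conversion have been tested as countermeasures to protections [6], [7]. We know of no earlier minimax theory for an unknown crop.

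*Oscillation at every scale.* The mechanism of the example above is classical. Bourgain [8] showed that a bounded real harmonic function has radii of bounded variation, whereas Jones [9] built bounded vector-valued maps for which every path to the boundary has infinite length. Averaging martingale energy over scales is standard in quantitative differentiation [10]. The complex product in Theorem 1 is the imaginary Riesz product of Salem and Zygmund [11]. Theorem 1 makes these ideas uniform over sampled windows.

*Curvature flow.* Balancing games [12], [13] and stochastic target problems [14] represent motion by curvature. Larsson and Ruf [15], [16] identified the confinement time of a martingale of unit Euclidean speed with the lifetime of a curvature flow, and Section VI adapts their planar argument. Our main new result is that a confinement time is the exact value of a problem about filtered images. Lemma 3 uses Bourgain's transference device [17], in the form developed in [18].

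## III. Problem Setup

*Threat model.* A perturbation is a function $\delta:\mathbb R^2\to\Omega$ that is constant on unit pixels. The budget $\Omega\subset\mathbb R^d$ is compact and convex, with nonempty interior. The usual RGB budget is $[-\epsilon,\epsilon]^3$. A luminance-only protection, or an editor that converts its input to gray, gives $d=1$. We ignore clipping and 8-bit rounding. Working on the plane only avoids borders, since every upper bound below uses a single square comparable to the largest crop.

*Crop and resize model.* A scalar or matrix-valued kernel $\psi$ is *regular* if it vanishes outside $[0,a]^2$ for some $a\ge1$ and is Lipschitz on each of finitely many rectangles that partition this square. The box, bilinear, bicubic, and Lanczos kernels are regular. The sample of $f$ at position $y$ and scale $s$ is
$$\psi_sf(y)=\int\psi(z)f(y+sz)\,dz ,$$
and its footprint is $y+[0,as]^2$.

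The *view* $(p,s)$ consists of the samples at $V_{p,s}=p+s\{0,\dots,r-1\}^2$. Its footprint is $p+[0,\ell s]^2$, where $\ell=r+a$. The editor chooses $p\in\mathbb R^2$ and $s\in[s_{\min},s_{\max}]$. We assume $s_{\min}\ge1$ and put $S=s_{\max}/s_{\min}$.

*Objective.* The owner maximizes the effect of $\delta$ in the worst view. A uniform tint does not count as an effect, because a slightly tinted forgery is still a forgery.

Constants $c,C>0$ depend only on the kernel and on $\Omega$, unless stated otherwise. We repeatedly use the fact that a sample barely sees much finer detail.

**Lemma 1 (Leakage).** *For a regular kernel and every $p$,*
$$s^2\sum_{y\in p+s\mathbb Z^2}|\psi_sf(y)|^2\le C\|f\|_2^2 .$$
*If $f$ has mean zero on each square of a grid of side $\sigma\le s$, this bound improves by the factor $\sigma/s$, and $|\psi_sf|\le C(\sigma/s)\|f\|_\infty$. Both $L^2$ bounds also hold for $\|\psi_sf\|_2^2$.*

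*Proof.* The first bound follows from Cauchy–Schwarz and the bounded overlap of footprints. For any grid of side $\rho\le1$, regularity gives
$$\sum_I|I|\operatorname{osc}_I\psi\le C\rho. \tag{1}$$
In the mean-zero case we may subtract from $\psi$ its means on the corresponding grid of side $\sigma/s$. What remains is supported in $[-1,a+1]^2$, and both its $L^1$ norm and its squared $L^2$ norm are at most $C\sigma/s$. This gives the improved bounds. Averaging over $p$ gives the last claim. ∎

## IV. Revisiting the Logarithmic Law

We first examine two ways in which the law of [1] fails under cropping. Its order is wrong in gray, and its constant is wrong in color.

Given a root square, its dyadic subsquares of *depth* $i$ are those whose side is $2^{-i}$ times that of the root. Let $Y_i$ be the average of $\delta$ on these squares, and let $f_i=Y_{i+1}-Y_i$. We write $\mathbb E_I$ for the average over $I$, and $\mathbb E$ for the average over the root. Orthogonality gives
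$$\sum_i\mathbb E|f_i|^2\le(\operatorname{diam}\Omega)^2. \tag{2}$$

### A. The Limitations of Grayscale Protection

Let $k$ be a regular scalar kernel with $\int k=1$. The contrast that survives in a view is
$$\Delta_{p,s}(\delta)=\min_{z\in\mathbb R^d}\ r^{-2}\sum_{y\in V_{p,s}}|k_s\delta(y)-z| .$$

**Theorem 1 (Color dichotomy).** *Let $H=1+\ln S/\ln r$. For all $r\ge r_0(k)$ and all $S\ge1$,*
$$\sup_\delta\inf_{p,s}\Delta_{p,s}(\delta)\asymp\begin{cases}H^{-1},&d=1,\\ H^{-1/2},&d\ge2,\end{cases}$$
*with constants that depend only on $k$ and $\Omega$.*

*Proof.* Take a root of side $\ell s_{\max}$, and let $L=\lfloor\log_2S\rfloor$. Every dyadic square of depth at most $L$ is the footprint of an allowed view. The trivial bound $\Delta\le C$ covers the case $S\le r$.

*Upper bound, $d=1$.* Put $\gamma=\operatorname{diam}\Omega/(L+1)$, and choose $I$ to maximize $\mathbb E_I\delta-\gamma\operatorname{depth}(I)$. Squares deeper than $L$ cannot beat the root, so we may take $I$ of depth at most $L$. On every square $j$ levels below $I$, the mean of $\delta-\mathbb E_I\delta$ is at most $\gamma j$.

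In the view with footprint $I$, take $z=\mathbb E_I\delta$ and write each absolute value as a sign. This gives $\Delta\le\int_I\kappa\,(\delta-\mathbb E_I\delta)$, where
$$\kappa(x)=(rs)^{-2}\sum_{y\in V_{p,s}}\pm k((x-y)/s).$$
Let $\kappa_j$ be the infimum of $\kappa$ on the squares $j$ levels below $I$. By (1) and bounded overlap, $\int_I(\kappa-\kappa_j)\le C\min(1,\ell2^{-j})$. The function $\kappa_0$ is constant, and $\kappa_j-\kappa_{j-1}$ is nonnegative and constant on the squares of level $j$. Hence
$$\Delta\le\gamma\sum_{j\ge1}j\int_I(\kappa_j-\kappa_{j-1})=\gamma\sum_{j\ge0}\int_I(\kappa-\kappa_j)\le\frac{C\ln r}{L+1}.$$

*Upper bound, $d\ge2$.* Let $J=\lceil\log_2\ell\rceil$. For a view whose footprint $I$ has depth $i$, Lemma 1 and Cauchy–Schwarz give
$$\Delta^2\le C\sum_{0\le l<J}\mathbb E_I|f_{i+l}|^2+C\sum_{l\ge0}2^{-l/2}\,\mathbb E_I|f_{i+J+l}|^2 .$$
Average over $I$ and over $0\le i\le L$. By (2), some view has $\Delta^2\le C\ln r/(L+1)$.

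*Construction.* After a translation, $\Omega$ contains a ball of radius $\epsilon$ about $0$. Let $a'=2(a+1)$, and let $b$ be the largest even integer not exceeding $r/(8a')$. Each allowed $s$ determines an index $j\ge1$ by $b^{j-1}<a's\le b^j$. These indices form an interval $\mathcal J$ of $n\le CH$ integers.

Define stripes $w_j(y)=(-1)^{\lfloor y_1/b^j\rfloor}$ for even $j$, with $y_2$ in place of $y_1$ for odd $j$. For $d\ge2$, identify a color plane with $\mathbb C$. Set
$$\delta=\frac\epsilon n\sum_{j\in\mathcal J}w_j\quad(d=1),\qquad \delta=\frac{\epsilon}{\sqrt{\mathrm e}}\prod_{j\in\mathcal J}\Bigl(1+\frac{\mathrm i\,w_j}{\sqrt n}\Bigr)\quad(d\ge2).$$
In both cases $|\delta|\le\epsilon$ and $\delta=\text{const}+\sum_jc_jw_j$. For $d=1$ we have $c_j=\eta:=\epsilon/n$. For $d\ge2$ we have $c_j=\mathrm i\eta\prod_{l>j}(1+\mathrm iw_l/\sqrt n)$ with $\eta:=\epsilon/\sqrt{\mathrm en}$. Thus $\eta\le|c_j|\le2\eta$.

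Fix a view and its index $j$, which by symmetry we take to be even. Since $rs\ge8b^j$, grid squares of side $2b^j$ lying inside $p+[0,rs]^2$ cover at least a quarter of it. In each such square, pair samples with footprints in the left half with samples of the same row with footprints in the right half. There are at least $b^j/s$ rows and at least $b^j/(2s)$ pairs per row. This gives at least $r^2/32$ disjoint pairs in the view.

Consider the difference within a pair.

- The terms with index above $j$ cancel.
- The two samples of $w_{j-1}$ have the same real value $\theta$, since they lie in the same row. The terms $j$ and $j-1$ therefore contribute $\pm2c_j$ or $\pm2c_j(1+\mathrm i\theta/\sqrt n)$. In either case the modulus is at least $2\eta$.
- For $l\le j-2$, the function $c_lw_l$ has mean zero on the grid of side $2b^l$. By Lemma 1 these terms contribute at most $C\eta/b$ in total.

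For large $r$, each pair differs by at least $\eta$, so $\Delta\ge\eta/32$. ∎

The construction uses neither the photo nor the encoder, so the dichotomy passes to nonlinear encoders. Write $\mathcal R_{p,s}f=(k_sf(y))_{y\in V_{p,s}}$, and measure images by their mean absolute value.

**Corollary 1 (Nonlinear encoders).** *Let $\mathcal E$ be a Lipschitz map on $r\times r$ images. Suppose that the thumbnail of $q\times q$ block means is a Lipschitz function of the latent, where $r/q$ is an integer at least $r_0(k,q)$. Then, for every photo $x$,*
$$\sup_\delta\inf_{p,s}\inf_{z\in\mathbb R^d}\|\mathcal E(\mathcal R_{p,s}(x+\delta))-\mathcal E(\mathcal R_{p,s}x+z)\|^2\asymp\begin{cases}H^{-2},&d=1,\\H^{-1},&d\ge2.\end{cases}$$
*The constants also depend on $q$ and on the two Lipschitz constants.*

*Proof.* The latent distance, minimized over $z$, is at most a constant times $\Delta_{p,s}(\delta)$. It is at least a constant times the contrast of the thumbnail of $\mathcal R_{p,s}\delta$. That thumbnail is the view $(p,qs)$ of side $r/q$ for the regular kernel $\sum_{u\in\{0,\dots,q-1\}^2}k(q\,\cdot-u)$. Apply Theorem 1 to both. ∎

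### B. The Limitations of the Energy Budget

For exact constants we pass, as in [1], to a linear shift-invariant encoder.

**Assumption 1 (Convolutional encoder).** The squared deviation in a view is
$$D_{p,s}(\delta)^2=r^{-2}\sum_{y\in V_{p,s}}|\psi_s\delta(y)|^2,$$
where $\psi$ is a regular real matrix-valued kernel with $d$ columns and $\int\psi=0$.

A standard resize followed by any linear convolutional network that ignores tints has this form, with $s$ now the spacing of latent positions. We may assume that $\psi v\not\equiv0$ for every color $v\ne0$, since invisible colors can be projected out of $\Omega$.

The transfer function $G(\omega)=\int\psi(z)\mathrm e^{2\pi\mathrm i\omega\cdot z}dz$ satisfies $|G(\omega)|\le C\min(|\omega|,|\omega|^{-1})$. Hence
$$Q_\omega=\int_0^\infty G(t\omega)^*G(t\omega)\,\frac{dt}t$$
is a continuous function of the direction of $\omega$, with $Q_{-\omega}=\overline{Q_\omega}$. The *gain* of a real positive semidefinite matrix $A$ is
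$$\Gamma(A)=\sup\Bigl\{\sum_iv_i^*Q_{\omega_i}v_i:\ \sum_i\operatorname{Re}(v_iv_i^*)=A\Bigr\},$$
where the supremum is over finite families $v_i\in\mathbb C^d$, $\omega_i\ne0$. It is the largest response, summed over scales, that the color covariance $A$ can produce.

**Lemma 2 (Gain).** *The function $\Gamma$ is continuous, homogeneous of degree one, and superadditive, and $c\operatorname{tr}A\le\Gamma(A)\le C\operatorname{tr}A$. The map $\Theta\mapsto\Gamma(\Theta\Theta^\top)^{1/2}$ is a norm on real $d\times d$ matrices. For real $v$,*
$$\Gamma(vv^\top)=\max_\omega v^\top Q_\omega v=:\|v\|_\psi^2 .$$
*For $f\in L^2(\mathbb R^2;\mathbb R^d)$,*
$$\int_0^\infty\|\psi_sf\|_2^2\,\frac{ds}s\le\Gamma\Bigl(\int ff^\top\Bigr). \tag{3}$$

*Proof.* Homogeneity, superadditivity, and the upper trace bound are immediate. If $A=vv^\top$, every $v_i$ is a complex multiple of $v$, which gives the formula. This value is positive for $v\neq0$, so superadditivity gives the lower trace bound.

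A family for $\Theta\Theta^\top$ can be written as $v_i=\Theta u_i$ with $\sum_i\operatorname{Re}(u_iu_i^*)\preceq \mathrm{Id}$, by applying the pseudoinverse of $\Theta$. By monotonicity, $\Gamma(\Theta\Theta^\top)^{1/2}$ is the supremum of $(\sum_i|Q_{\omega_i}^{1/2}\Theta u_i|^2)^{1/2}$ over all such $u_i$ and $\omega_i$. It is therefore a norm, and continuity follows by taking $\Theta=A^{1/2}$.

By Plancherel's theorem, the left side of (3) is $\int\hat f^*Q_\omega\hat f\,d\omega$. Split the plane into thin sectors, freeze $Q_\omega$ on each, and diagonalize the integral of $\hat f\hat f^*$ over each sector. Letting the sectors shrink gives (3). ∎

Call a continuous martingale $X$ *admissible* if $X_0$ is deterministic and $d\langle X\rangle_u=A_u\,du$ with $\Gamma(A_u)=1$. The *confinement time* is
$$T=\sup\{t:\ \text{some admissible }(X_u)_{0\le u\le t}\text{ stays in }\Omega\text{ almost surely}\}.$$
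It is finite, because $\mathbb E|X_t-X_0|^2\ge ct$.

**Theorem 2 (Converse).** *For every $\tau>T$ there is $\alpha>0$ with the following property. For every $r$, every $S\ge S_0(r,\tau)$, and every perturbation,*
$$\Pr\bigl[D_{p,s}(\delta)^2\le\tau/\ln S\bigr]\ge\alpha,$$
*where $p$ is uniform in a square of side $s_{\max}$ and $s$ is independent and log-uniform in $[s_{\min},s_{\max}]$.*

*Proof.* Suppose not. Then for each $\nu\in\mathbb N$ there is an $r$ for which this probability falls below $1/\nu$ at arbitrarily large $S$. Choose $m\to\infty$ with $\ell2^{-m}\to0$, and put $N=m^2$. Then choose such an $S$ so large that
$$h=\frac{\tau N}{\log_2S}\quad\text{satisfies}\quad 4^Nh\to0 .$$
All limits are as $\nu\to\infty$. Let $n=\lfloor\log_2S/N\rfloor$, so that $nh\to\tau$. The root is the square from which $p$ is drawn.

*Step 1: Almost every zoom path accumulates gain $\tau$.* Let $I$ have depth $jN$ and side $\sigma$, where $0\le j<n$. Let $A_I$ be the covariance on $I$ of $Y_{(j+1)N}-Y_{jN}$. Equip $I\times[2^{-N}\sigma,\sigma]$ with the measure $dp\,ds/(s|I|)$, whose total mass is $N\ln2$.

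Call $(p,s)$ *good* if $2^{m-N}\sigma\le s\le2^{-m}\sigma$, the footprint of the view lies in $I$, and $D_{p,s}^2>\tau/\ln S$. Let $\beta_I$ be the fraction of pairs that are not good. The integral of $D^2$ over the good pairs is at least $(1-\beta_I)h$.

On $I$, write
$$\delta=Y_{jN}+(Y_{(j+1)N}-Y_{jN})+\sum_{l\ge0}f_{(j+1)N+l}.$$
The first term is constant and hence invisible. Restrict the others to $I$ and use $\int D_{p,s}(f)^2dp=\|\psi_sf\|_2^2$. Applying (3) to the second term and Lemma 1 to the rest gives
$$\sqrt{(1-\beta_I)h}\le\sqrt{\Gamma(A_I)}+\rho_I,\qquad\rho_I=C\sum_{l\ge0}2^{-(m+l)/2}\bigl(\mathbb E_I|f_{(j+1)N+l}|^2\bigr)^{1/2}.$$
With $g_I=\min(h,\Gamma(A_I))$, it follows that $0\le\sqrt h-\sqrt{g_I}\le\sqrt{h\beta_I}+\rho_I$.

Let $I_j$ be the square of depth $jN$ that contains a uniform point of the root. By (2), $\mathbb E\sum_j\rho_{I_j}^2\le C2^{-m}$. The $n$ blocks of scales cover at least half of the logarithmic range, so
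$$\mathbb E\,\frac1n\sum_j\beta_{I_j}\le\frac2m+2\ell2^{-m}+\frac2\nu .$$
Hence $\mathbb E\sum_j(\sqrt h-\sqrt{g_{I_j}})^2\to0$, and
$$\sum_{j<n}g_{I_j}\to\tau\quad\text{in probability}. \tag{4}$$

*Step 2: The steps can be made small.* The sequence $(Y_{jN})_j$ is a martingale in $\Omega$. Its step $\xi$ from the value $z$ on $I$ is indexed by $4^N$ equally likely subsquares. Let $\theta^2=g_I/\Gamma(A_I)$, with $\theta=1$ if $A_I=0$. We replace this step by two moves.

1. Move to $z+\theta\xi\in\Omega$. The covariance of this move has gain $g_I$, and $|\theta\xi|^2\le4^N\theta^2\operatorname{tr}A_I\le C4^Nh=:\zeta^2$.
2. Keep the same subsquare with probability $\theta$, and otherwise redraw it uniformly. Move to the value of $Y_{(j+1)N}$ there.

The second move has conditional mean zero, and the final subsquare is uniform. Since this move takes finitely many values, it can be realized by successive Brownian motions along segments in $\Omega$. Record that path each time it has moved by $\zeta$, and at its end.

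We obtain a discrete martingale in $\Omega$ with steps of size at most $\zeta\to0$. Its conditional covariances $A_i'$ satisfy $\sum_i\Gamma(A_i')\ge\sum_jg_{I_j}$.

*Step 3: Passage to the limit.* Index this martingale by the predictable clock $u=\sum_i\operatorname{tr}A_i'$, and freeze it after its last step. Call the result $X^\nu_u$. Let $\Sigma^\nu_u$ and $F^\nu_u$ be the corresponding partial sums of $A_i'$ and of $\Gamma(A_i')$. Their increments on $[u,u']$ are at most $C(u'-u+\zeta^2)$.

Martingales with bounded initial values are tight if their predictable quadratic variations are tight with continuous limits [19, Theorem VI.4.13]. As $\zeta\to0$, a subsequence of $(X^\nu,\Sigma^\nu,F^\nu)$ converges in law to a continuous triple $(X,\Sigma,F)$, with $\Sigma$ and $F$ Lipschitz. By boundedness, $X$ and $XX^\top-\Sigma$ are martingales, and $X$ stays in $\Omega$.

Superadditivity and continuity of $\Gamma$ give $F_{u'}-F_u\le\Gamma(\Sigma_{u'}-\Sigma_u)$, so $\dot F\le\Gamma(\dot\Sigma)$ almost everywhere. The total clock of $X^\nu$ has mean at most $(\operatorname{diam}\Omega)^2$. Markov's inequality and (4) therefore give $\Pr[F_u<\tau']\le C/u$ for every $\tau'<\tau$. Thus $\int_0^\infty\Gamma(\dot\Sigma_u)\,du\ge\tau$ almost surely.

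Finally, change time by $\int\Gamma(\dot\Sigma_u)\,du$. By Lemma 2, $X$ is constant wherever this clock is, so the new process is continuous. It is admissible and stays in $\Omega$ up to any time below $\tau$. This contradicts $\tau>T$. ∎

An energy budget limits only the *expected* time that the martingale spends in $\Omega$. Under cropping, the owner is limited to the time that can be *guaranteed*.

## V. Martingale Tiling: Worst-Case Crop-Robust Protection

We now attain $T$. The construction has three components, one for each requirement of Section I.

Let $\mathcal L$ be the closure, in the quadratic Wasserstein distance, of the laws of $X_1-X_0$ over all admissible martingales, confined or not. These laws have mean zero and, by the Burkholder–Davis–Gundy inequality, uniformly bounded fourth moments. Hence $\mathcal L$ is compact.

We use the following *coupling fact*. If $F$ is square-integrable on an atomless probability space and its law is at distance less than $\beta$ from $\mu$, then some $F'$ on the same space has law $\mu$ and $\|F-F'\|_2<\beta$. To see this, approximate $F$ by a finitely valued function and realize an optimal coupling on each level set.

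*A martingale keeps the budget (requirement 1).* Let $\Omega_u$ be the set of starting points of admissible martingales that stay in $\Omega$ up to time $u$. This set is convex. Indeed, from a point between two of its elements, run an admissible Brownian motion along the segment until it hits an endpoint, then follow that endpoint's martingale, and stop at time $u$.

If $X$ witnesses $z\in\Omega_u$ and $0<h\le u$, conditioning at time $h$ shows that $X_h\in\Omega_{u-h}$ almost surely. By scaling, the law $\mu$ of $(X_h-z)/\sqrt h$ belongs to $\mathcal L$. Thus
$$z+\sqrt h\,\xi\in\Omega_{u-h}\quad\text{for }\mu\text{-almost every }\xi. \tag{5}$$

*Tiles extract the sensitivity (requirement 2).* The budget dictates the histogram $\mu$ of a color increment. The next two lemmas arrange that histogram in space without losing gain. For a mean-zero pattern $W$ on $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, put
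$$\mathcal G(W)=\int_0^\infty\|\psi_sW\|_{L^2(\mathbb T^2)}^2\frac{ds}s=\sum_{\omega\in\mathbb Z^2\setminus0}\hat W(\omega)^*Q_\omega\hat W(\omega).$$

**Lemma 3 (Patterns).** *For $\mu\in\mathcal L$ and $\gamma>0$, some $W$ with law $\mu$ has $\mathcal G(W)>1-\gamma$.*

*Proof.* Extend the Fourier formula for $\mathcal G$ to mean-zero functions $\Phi$ on $(\mathbb T^2)^n$, using for each frequency $(\omega_1,\dots,\omega_n)$ the matrix $Q$ of its last nonzero component. Then $\mathcal G^{1/2}$ is a seminorm bounded by $C\|\cdot\|_2$. By the coupling fact, it suffices to approximate both the law and the gain.

Let $\Phi$ be a trigonometric polynomial, and set $W_L(y)=\Phi(Ly,L^2y,\dots,L^ny)$ for an integer $L$. For large $L$, the frequencies $\sum_iL^i\omega_i$ are distinct, and any fixed moment of $W_L$ equals that of $\Phi$. The direction of each frequency tends to that of its last nonzero component. Hence the law and the gain of $W_L$ converge to those of $\Phi$, and we may work on product tori.

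If $\Phi_2(y,y')$ has mean zero in the later variables $y'$, Parseval's identity gives
$$\mathcal G\bigl(\Phi_1(y)+\Phi_2(y,y')\bigr)=\mathcal G(\Phi_1)+\mathbb E_y\,\mathcal G(\Phi_2(y,\cdot)). \tag{6}$$

*Gaussian laws.* Take a nearly optimal family for $\Gamma(A)$. By continuity and homogeneity of $Q$, we may take the vectors $\pm\omega_i$ to be distinct and integral. Then $W=\sqrt2\sum_i\operatorname{Re}(v_i\mathrm e^{2\pi\mathrm i\omega_i\cdot y})$ has covariance $A$ and gain close to $\Gamma(A)$. By (6), the sum $l^{-1/2}(W(y_1)+\dots+W(y_l))$ has the same gain. The central limit theorem and the coupling fact now give a pattern $\Psi_A$ with law exactly $N(0,A)$ and gain arbitrarily close to $\Gamma(A)$.

*Martingale laws.* On an extended probability space, write $X_1-X_0=\int_0^1A_u^{1/2}dB_u$ for a Brownian motion $B$. Approximate the integrand in $L^2$ by an adapted step process with $n$ equal steps and finitely valued matrices $\Theta_i$. Then $\xi=\sum_i\Theta_i(B_{i/n}-B_{(i-1)/n})$ is close to $X_1-X_0$. By Lemma 2, $\frac1n\sum_i\mathbb E\,\Gamma(\Theta_i\Theta_i^\top)$ is close to $1$.

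Realize $\xi$ on a product torus as follows. At step $i$, use one fresh variable to draw $\Theta_i$ from its conditional law given the earlier matrices and increments. Then add $n^{-1/2}\Psi_{\Theta_i\Theta_i^\top}$ in further fresh variables. The sum has the law of $\xi$, and by (6) its gain is close to $1$. Laws in the closure follow by approximation. ∎

For $U\in L^2([0,1]^2)$, define
$$E_U(s)=\inf_p\ s^2\sum_y|\psi_sU(y)|^2,$$
where the sum is over those $y\in p+s\mathbb Z^2$ whose footprint lies in $[0,1]^2$. By Lemma 1,
$$\bigl|E_U(s)^{1/2}-E_{U'}(s)^{1/2}\bigr|\le C\|U-U'\|_2 . \tag{7}$$

**Lemma 4 (Tiles).** *For every $\gamma>0$ there is an $m$ with the following property. For each $\mu\in\mathcal L$, there is a function on $[0,1]^2$ with law $\mu$ whose depth-$m$ dyadic average $U$ satisfies*
$$\sum_{i=0}^mE_U(2^{-i}s)\ge\frac{1-\gamma}{\ln2}\qquad\text{for all }s\in(\tfrac12,1]. \tag{8}$$

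We call $U$ a *tile* for $\mu$. It has mean zero and $\|U\|_2\le C$.

*Proof.* Fix $\mu$, take $W$ from Lemma 3, and put $P_W(s)=\int_0^1\|\psi_{2^us}W\|_{L^2(\mathbb T^2)}^2du$. Choose $J=[s_1,s_2]$ so that the part of the integral $\mathcal G(W)$ over $[2s_1,s_2]$ exceeds $1-\gamma$. Then
$$\inf_{s>0}\ \sum_{i:\,2^is\in J}P_W(2^is)>\frac{1-\gamma}{\ln2}, \tag{9}$$
and the number of terms is bounded. Let $\beta>0$ be small, and let $W'$ be a trigonometric polynomial with $\|W-W'\|_2<\beta$. Constants in the next two paragraphs may depend on $W'$, $J$, and $\beta$.

For a large integer $\Lambda$, divide a square of side $\Lambda^2$ into $\Lambda^2$ blocks of side $\Lambda$. On each block set $F(y)=W'(2^uy+z)$, with $(u,z)$ uniform in $[0,1]\times\mathbb T^2$ and independent across blocks. Fix $p$ and $s\in J$, and sum $s^2\Lambda^{-4}|\psi_sF(y)|^2$ over the samples of $p+s\mathbb Z^2$ whose footprint lies within a block. This sum is an average of $\Lambda^2$ independent bounded variables, each of mean $P_{W'}(s)+O(1/\Lambda)$. By Hoeffding's inequality, it falls $\beta$ below its mean with probability at most $\mathrm e^{-c\Lambda^2}$.

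Moving $(p,s)\in[0,s_2]^2\times J$ by $\Lambda^{-3}$ changes the sum by $O(1/\Lambda)$. Indeed, $W'$ is Lipschitz, and only an $O(1/\Lambda)$ fraction of the samples can enter or leave a block. A union bound over a net of $O(\Lambda^9)$ points gives one realization that works for all $(p,s)$. Shrink it to the unit square and call it $F_1$. For large $\Lambda$ we have $\Lambda^{-2}s_2\le1$ and
$$E_{F_1}(s/\Lambda^2)\ge P_{W'}(s)-2\beta\qquad(s\in J).$$
Each block consists of whole periods, up to a fraction $O(1/\Lambda)$. So the law of $F_1$ is within $2\beta$ of $\mu$.

For any $\mu'$ within $\beta$ of $\mu$, the coupling fact gives a function with law $\mu'$ within $3\beta$ of $F_1$. Its depth-$m$ average is within $4\beta$ of $F_1$ for all $m\ge m_0$, where $m_0$ does not depend on $\mu'$. Enlarge $m_0$ so that $2^{-m_0}\le\Lambda^{-2}s_1$. If $\beta$ was small enough, (7) and the strict margin in (9) give (8) for all such $\mu'$ and all $m\ge m_0$. Finitely many of these neighborhoods cover $\mathcal L$. ∎

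*Drifting offsets cover every view (requirement 3).* A tile acts on only $m+1$ octaves, and successive tiles must be far apart in scale so that they do not interfere. We fill the gaps by letting tile sizes vary across the image.

Fix $0<t<T$ and $0<\gamma<1/2$, and choose parameters in the following order.

- Take $m$ from Lemma 4.
- Take $N\ge m+2$ with $C(m+1)2^{(m-N)/2}\le\gamma$, where $C$ is the constant in (10) below.
- Take an integer $M\ge(m+N)/\gamma$.
- Consider the walk on $\{0,\dots,M-1\}$ that moves from $o$ to $\min(o+1,M-1)$ or $\max(o-1,0)$ with equal probability. It is symmetric, irreducible, and aperiodic. Take $g$ so that after $g$ or more steps, from any start, each state has probability at least $(1-\gamma)/M$.

Use the standard dyadic grid of the plane. Let $i_s$ be the depth whose squares have side in $[s,2s)$, with depths numbered so that $i_{s_{\max}}=M+gN$. Put
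$$n=\lfloor i_{s_{\min}}/N\rfloor+1,\qquad h=t/n .$$

**Algorithm 1 (Martingale tiling).** Generation $j$ is a partition of the plane into dyadic squares. Each square has a color $z\in\Omega_{t-jh}$, an offset $o\in\{0,\dots,M-1\}$, and depth $jN+o$. Generation $0$ has offset $0$ and a single color from $\Omega_t$. For $j=0,\dots,n-1$, treat each square of generation $j$ as follows.

1. Choose $\mu$ as in (5) and a tile $U$ for $\mu$, both depending only on $(j,z)$.
2. Rescale $U$ to the square, and color its $4^m$ cells by $z+\sqrt h\,U$.
3. Split each cell into quarters. Give two of them the offset $o'=\min(o+1,M-1)$, and the other two $o'=\max(o-1,0)$.
4. Divide each quarter into squares of depth $(j+1)N+o'$. These form generation $j+1$ and inherit the color and offset.

The perturbation $\delta$ is the coloring of generation $n$.

Step 4 is possible because $N\ge m+2$. The mean of a random vector that lies in a convex subset of $\mathbb R^d$ also lies in that subset. By (5), step 2 therefore produces colors in $\Omega_{t-(j+1)h}$, so $\delta$ takes values in $\Omega$ everywhere. It is constant on pixels as soon as $s_{\min}\ge2^{N+M}$.

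### A. Theoretical Analysis of Martingale Tiling

**Theorem 3 (Minimax value).** *For every $0<\tau<T$ there are $r_0$ and $S_0$ such that, whenever $r,s_{\min}\ge r_0$ and $S\ge S_0$, martingale tiling gives*
$$D_{p,s}(\delta)^2\ge\tau/\ln S\qquad\text{for all }p\in\mathbb R^2,\ s\in[s_{\min},s_{\max}].$$
*Consequently, as $r,s_{\min}\to\infty$, both the lower and the upper limit as $S\to\infty$ of*
$$\ln S\cdot\sup_\delta\inf_{p,s}D_{p,s}(\delta)^2$$
*tend to $T$.*

*Proof.* Take $\tau<t<T$ and fix a view. Call a square of a generation below $n$ *active* if its depth lies in $[i_s-m,i_s]$. Nested squares of different generations differ in depth by at least $N-1>m$, so the active squares are disjoint.

*One active square.* Let $I$ be active, with side $\sigma$ and tile $U$. On $I$, the perturbation is a constant, plus the rescaled $\sqrt h\,U$, plus the increments of later generations. The increment added $l$ generations later has $L^2(I)$ norm at most $C\sqrt{h|I|}$. It has mean zero on the grid of side $2^{-l(N-1)}\sigma$, while $s>2^{-m-1}\sigma$.

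By Lemma 1, the later generations together have sampled norm at most $C2^{(m-N)/2}\sqrt{h|I|}$. Since $E_U\le C$, the samples with footprint in $I$ satisfy
$$s^2\sum_y|\psi_s\delta(y)|^2\ge h|I|\bigl(E_U(s/\sigma)-C2^{(m-N)/2}\bigr)_+ . \tag{10}$$

*Many active squares.* Call $j$ *relevant* if $i_s-M<jN\le i_s-m$. For such $j$, every active depth corresponds to an allowed offset. There are at least $(M-m)/N-1\ge(1-\gamma)M/N$ relevant indices, and all of them satisfy $g<j<n$. Let $j_*$ be the smallest one minus $g$, and let $K$ be any square of generation $j_*$.

Follow a uniform point of $K$ through the generations. At each generation, its cell, its quarter of that cell, and its relative position in the next square are independent and uniform. The cells determine the colors and the tiles, while the quarters determine the offsets. The tiles are therefore independent of the offsets, and the offsets perform the walk defined above.

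For each relevant $j$, each active depth thus has probability at least $(1-\gamma)/M$, independently of the tile. Sum (10) over these depths and generations, and use (8) and the choice of $N$. The samples with footprint in $K$ satisfy
$$s^2\sum_y|\psi_s\delta(y)|^2\ge h|K|\cdot\frac{(1-\gamma)M}{N}\cdot\frac{1-\gamma}{M}\cdot\frac{1-2\gamma}{\ln2}.$$

*The whole view.* Squares of generation $j_*$ have side at most $2^{M+gN+1}s$. For $r\ge r_0$, those inside $p+[0,rs]^2$ cover at least a fraction $1-\gamma$ of it, and their samples belong to the view. Hence
$$D_{p,s}(\delta)^2\ge(1-\gamma)^3(1-2\gamma)\,\frac{t}{nN\ln2}.$$
Finally, $nN\ln2=\ln S+O(M+gN)$. Choosing $\gamma$ small and then $S$ large proves the bound. The last statement follows from this bound and Theorem 2, or from Theorem 2 alone if $T=0$. ∎

## VI. Evaluating the Constant

Let $B_\psi=\{v\in\mathbb R^d:\|v\|_\psi\le1\}$ be the encoder's unit color ball. Call the encoder *channelwise* if it applies the same filters to each color channel separately. Then each $Q_\omega$ is a multiple of the identity, and $\Gamma=C_0\operatorname{tr}$, where $C_0$ is the largest of these multiples. In the isotropic case, $C_0$ corresponds to $g^{\star2}C_g$ in the notation of [1].

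For a channelwise encoder, $T/C_0$ is by definition the confinement time studied by Larsson and Ruf [16]. They show that it is the lifetime, in the viscosity sense, of the flow that moves $\partial\Omega$ inward at half its smallest principal curvature.

**Theorem 4 (Area law).**

1. *If $d=1$, then $T=0$.*
2. *If $d=2$, then for every encoder satisfying Assumption 1 and every budget,*
$$T=\frac{\operatorname{area}(\Omega)}{\operatorname{area}(B_\psi)}.$$
3. *For a channelwise encoder and $\Omega=[-\epsilon,\epsilon]^3$,*
$$\frac{4\sqrt3}{\pi}\,C_0\epsilon^2\le T<3C_0\epsilon^2 .$$

*Proof.* *One channel.* An admissible martingale is a multiple of Brownian motion. It leaves $\Omega$ with positive probability in any positive time.

*Two channels.* We use the following theorem [20], [21, §3.2]. Let $\chi$ be a smooth, positive, even function on the unit circle. Move a smooth convex curve of positive curvature $\kappa$ inward with speed $\kappa/(2\chi(v)^2)$, where $v$ is its unit tangent. Then the curve stays smooth with positive curvature and shrinks to a point at a finite time $t^*$.

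The enclosed area decreases at the constant rate $\frac12\int_{|v|=1}\chi(v)^{-2}dv$. So $t^*$ tends to the claimed ratio as the curve tends to $\partial\Omega$ and $\chi$ tends uniformly to $\|\cdot\|_\psi$. Away from the final point, the arrival time $\varphi$ of the flow is smooth with nonzero gradient. Differentiating twice along a level curve gives
$$\tfrac12\,v^\top\nabla^2\varphi\,v=-\chi(v)^2. \tag{11}$$

For the lower bound, take the curve inside $\Omega$ and take $\chi\le\|\cdot\|_\psi$. Solve $dX=v(X)\|v(X)\|_\psi^{-1}dB$, where $v(X)$ is tangent to the level curve through $X$. This martingale is admissible. By Itô's formula and (11), $\varphi(X)$ decreases, at rate at most $1$. So $X$ avoids the final point and stays in $\Omega$ up to time $\varphi(X_0)$. Starting near the final point gives $T\ge t^*$.

For the upper bound, take the curve outside $\Omega$ and take $\chi>\|\cdot\|_\psi$. Fix $t_1<t_2<t^*$. If $\Gamma(A)=1$ and $\nabla\varphi^\top A\nabla\varphi=0$, then $A=vv^\top/\|v\|_\psi^2$, and (11) gives $-\frac12\operatorname{tr}(A\nabla^2\varphi)>1$. By compactness, for all large $\lambda$,
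$$-\tfrac12\operatorname{tr}(A\nabla^2\varphi)+\tfrac\lambda2\nabla\varphi^\top A\nabla\varphi\ge1\qquad\text{whenever }\varphi\le t_2,\ \Gamma(A)=1 .$$
Let $X$ be admissible and confined up to time $t$, with $\varphi(X_0)\le t_1$. By Itô's formula,
$$\mathrm e^{-\lambda u}\bigl(\mathrm e^{-\lambda\varphi(X_u)}-\mathrm e^{-\lambda t_2}\bigr),$$
stopped when $\varphi(X_u)=t_2$, is a submartingale. Therefore $\mathrm e^{-\lambda t_1}-\mathrm e^{-\lambda t_2}\le \mathrm e^{-\lambda t}$, and letting $\lambda\to\infty$ gives $t\le t_1$.

A martingale that starts in $\{\varphi>t_1\}$, a set of diameter $\rho$, lies outside it with positive probability at time $C\rho^2$, since $\mathbb E|X_u-X_0|^2\ge cu$. Conditioning at that time gives $T\le t_1+C\rho^2$. Letting $t_1\to t^*$ gives $T\le t^*$.

*Three channels.* Normalize $C_0=\epsilon=1$. The projection of the cube along its main diagonal is a hexagon of area $4\sqrt3$, whose confinement time is $4\sqrt3/\pi$. A perturbation with values in the hexagon lifts pixelwise to the cube, and lifting does not decrease $D$. Theorem 3 for the hexagon and Theorem 2 for the cube give the lower bound.

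Conversely, let $X$ be admissible and confined up to time $t\le3$. Each coordinate $X^i$ is a time-changed Brownian motion, so $\langle X^i\rangle_t\le\min(3,\theta_i)$, where $\theta_i$ is the exit time of that Brownian motion from $[-1,1]$. From a start $x$, this exit time $\theta$ has mean $1-x^2$, and it is unbounded when $|x|<1$. By continuity in $x$,
$$t=\sum_i\mathbb E\langle X^i\rangle_t\le3\max_{|x|\le1}\mathbb E_x\min(3,\theta)<3 .$$
The middle bound does not depend on $X$, so $T<3$. ∎

The table compares these values with the energy bound $d\,C_0\epsilon^2/\ln S$, obtained by applying the argument of [1] to each channel.

| Channels | $T/(C_0\epsilon^2)$ | Fraction of the energy bound |
|---|---|---|
| 1 | $0$ | $0$ |
| 2 | $4/\pi$ | $2/\pi\approx0.637$ |
| 3 | in $[4\sqrt3/\pi,\ 3)$ | at least $0.735$, less than $1$ |

## VII. Conclusion

We determined how much of a pixelwise bounded protection can survive an unknown crop and resize. One color channel loses the square of a logarithm. Two or more lose a single logarithm, and the exact constant is the confinement time of the color budget, which martingale tiling attains.

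The results have three limits. They concern latent deviation rather than the quality of the final edit. The exact constant requires a linear shift-invariant encoder, while for nonlinear encoders we obtain only the order. Finally, Theorems 2 and 3 are asymptotic, and the separation in Theorem 1 is large only when $\ln S$ is large compared with $\ln r$, so we make no numerical claim for the narrow scale ranges of current editors.
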